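\documentclass[10pt]{scrartcl}
\usepackage[bottom=2.4cm,top=2.4cm,left=2cm,right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spt}{spt}
\newcommand{\R}{\mathbb R}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\be}{\mathbf e}
\newcommand{\br}{\mathbf r}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\bW}{\mathbf W}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exam}[thm]{Example}

\begin{document}
\title{Deep Representation with $d+1$ Active Rectifiers per Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-1.5cm}
\begin{abstract}
The atomic decomposition of Heinecke and Hwang expresses each affine piece of a ReLU network through the rectifiers that are active on it. We ask how small these active sets can be made if the network may be changed but the map it computes may not. We show that every continuous piecewise affine map from $\R^d$ to $\R^m$ has an exact representation in which no input activates more than $d+1$ rectifiers in any layer. This number cannot be lowered, at any width or depth, if $m>d$ or if $m=d\ge3$. In the second case the obstruction is topological. We also determine the optimal value of the bound on the number of atoms and, for every map and every allowance of $s\ge d+1$ active rectifiers per layer, the least depth up to a factor depending only on $d$.
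\end{abstract}

\section{Introduction}

A rectifier whose input is not positive returns exactly zero, so a ReLU network handles each signal with a subnetwork only. This sparsity was one of the early arguments for rectifiers~\cite{Glorot}. Heinecke and Hwang~\cite{HH} built a signal processing description of such networks on it. They record the active rectifiers of layer $k$ in a binary vector $\theta_k$. For $L\ge3$ layers, they show that the linear part of the network on the corresponding region is a combination of at most $|\spt\theta_1||\spt\theta_{L-1}|$ rank one atoms, with coefficients that are sums over active paths~\cite[Theorem~5]{HH}. Their local Lipschitz estimate contains the product of all the numbers $|\spt\theta_k|$~\cite[Theorem~6]{HH}. The widths enter only as upper bounds for these supports. How far the results can be pushed therefore depends on how small the supports can be among all networks that compute a given map.

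We call the largest support, over all layers and inputs, the \emph{activity} of the network. Our main contribution is the exact activity needed to represent all piecewise affine maps $\R^d\to\R^m$ when $m>d$ or $m=d\geq3$. Activity $d+1$ always suffices, whatever the output dimension (Theorem~\ref{upper}). Activity $d$ fails for an elementary reason if $m>d$. It suffices if $m=d=1$, but it fails if $m=d\ge3$, because no network of activity $d$ can branch along a closed surface of codimension two in the manner of the complex square (Theorem~\ref{branch}). For all $d$ and $m$, our representation brings the bound on the number of atoms down to $d\min\{m,d+1\}$, which is optimal. Its depth is of optimal order as well. More generally, for \emph{every} map with $p$ affine pieces and every $s\ge d+1$, the least depth at activity $s$ is
\[
1+\frac{\log p}{\log s}
\]
up to factors depending only on $d$ (Theorem~\ref{depth}). Section~\ref{history} reviews earlier work and the ideas we borrow from it. Section~\ref{main} contains the statements and proofs.

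\section{From hat functions and narrow networks to sparse configurations}\label{history}

\textit{Exact representation:}
ReLU networks compute precisely the continuous piecewise affine maps~\cite{Arora}. A function with $q$ convex pieces needs no more than $O(\log q)$ layers and $O(q^2)$ neurons~\cite{Chen}. Another route to exact representations goes through the hat functions of a triangulation~\cite{He}, at most $d+1$ of which are nonzero at any point. That makes one layer sparse. The difficulty is to keep the layers that compute the hat functions equally sparse.

\medskip
\textit{Narrow networks:}
Activity is at most width, and the best earlier bounds on activity that we know of come from narrow networks. Hanin~\cite{Hanin} represents nonnegative scalar piecewise affine functions on a cube exactly at width $d+3$. His depth is proportional to the number of affine terms in a decomposition into a difference of two maxima. For uniform approximation the least width lies between $d+1$ and $d+m$~\cite{HS}, and for approximation in integral norms on $\R^d$ it is $\max\{d+1,m\}$~\cite{Park}. Lower bounds on width do not transfer to activity. For instance, bounded level sets obstruct width $d$, whereas $\|\bx\|_1$ has activity $d$.

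\medskip
\textit{Counting firing neurons:}
The number of firing gates of a threshold circuit was introduced as its energy by Uchizawa, Douglas and Maass~\cite{UDM}, who related it to linear decision trees. Tradeoffs with size, depth and weights appear in~\cite{UA}. For learning with sparsely activated shallow ReLU networks see~\cite{Awasthi,Li}. A threshold gate can select a branch discontinuously. A rectifier cannot, and our bounds must also hold where many regions meet.

\medskip
\textit{Point location and subdivision:}
We locate the input among hyperplanes by random sampling, following Clarkson~\cite{Clarkson} and Meiser~\cite{Meiser}, and analyse the process with the container lemma of Braverman, Kol, Moran and Saxena~\cite{BKMS}. The simplices used in point location need not meet face to face, but hat functions require this. We therefore use the classical device of placing the centres of a derived subdivision on a hyperplane~\cite{Zeeman}, and let different faces choose different hyperplanes according to a common order. For elementary piecewise linear topology we refer to~\cite{RS}.

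\medskip
\textit{Sparse deep representations:}
As in~\cite{HH}, an $L$-layer \emph{ReLU representation} is a composition
\[
\mathcal M_L=M_L\circ\rho\circ M_{L-1}\circ\cdots\circ\rho\circ M_1,\qquad M_k\bx=\bW_k\bx+\bb_k,
\]
where $\rho(t)=\max\{0,t\}$ acts on each entry. The widths are finite but unrestricted, and there are no skip connections. Let $\ba_k(\bx)$ be the output of the $k$-th layer of rectifiers, and let $\theta_k(\bx)$ be the binary vector marking its positive entries. These vectors form the \emph{configuration} of $\bx$. The \emph{activity} is the maximum of $|\spt\theta_k(\bx)|$ over all $k<L$ and all $\bx\in\R^d$. A map $f\colon\R^d\to\R^m$ is \emph{piecewise affine} if it is continuous and affine on each of finitely many polyhedra covering $\R^d$. Its \emph{pieces} are the distinct affine maps that agree with it on some nonempty open set.

\paragraph{Notation:}
Throughout, $n=d+1$. We write $\spt$ for the support of a vector, $\be_i$ for unit vectors, and $\rho(\pm\bx)$ for the concatenation of $\rho(\bx)$ and $\rho(-\bx)$. Constants $C_d$, and those implied by $O_d$, depend only on $d$. By $\Sigma_j$ we denote the set of nonnegative vectors with at most $j$ nonzero entries, in a space whose dimension is clear from the context.

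\section{Sparse configurations of ReLU representations}\label{main}

Every nonempty open set contains one on which the configuration is constant. There the linear part of $\mathcal M_L$ is $\bW_L\diag(\theta_{L-1})\cdots\diag(\theta_1)\bW_1$, whose rank is at most $|\spt\theta_k|$ for every $k$. The values of $\mathcal M_L-\bb_L$ lie in the span of the active columns of $\bW_L$. These two observations give the elementary lower bounds.

\begin{exam}\label{easy}
For all $d$ and $m$ there is a piecewise affine map $f\colon\R^d\to\R^m$ such that every representation of $f$ has an input with $|\spt\theta_1|\ge d$ and $|\spt\theta_{L-1}|\ge\min\{m,d+1\}$.
\end{exam}
\proof
If $m\le d$, let $f(\bx)=(x_1,\dots,x_{m-1},|x_m|+\dots+|x_d|)$. Since $f$ vanishes only at the origin, $\bW_1$ has $d$ independent rows. Their rectifiers are simultaneously active on a nonempty open set, and all pieces of $f$ have rank $m$.

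If $m>d$, let $f(\bx)=(\bx,\rho(x_1)-\rho(x_1-1),0,\dots,0)$, whose pieces have rank $d$. Take open sets of constant configuration in $\{x_1<0\}$ and in $\{x_1>1\}$. The affine hulls of their images are disjoint and $d$-dimensional. One of them misses $\bb_L$, and there $d+1$ columns of $\bW_L$ must be active.
\qed

\medskip
For $m\le d$ this leaves room for activity $d$, which is far more expressive than width $d$.

\begin{exam}\label{line}
Every piecewise affine function $f\colon\R\to\R$ has a representation of activity at most one.
\end{exam}
\proof
The functions with such a representation are closed under composition. They include all functions with one breakpoint, as well as $\rho(t-1)-\rho(-t-1)$. They therefore include all nondecreasing piecewise affine functions, which are obtained by rescaling or collapsing one interval at a time. After reparametrizing by arc length we may thus assume that $f$ has slopes $\pm1$. With $u=\rho(-t)$ and $v=\rho(t)$, the function
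\[
\zeta(t)=-1-\rho(u-1)+\rho(1-u-v)+\rho(v-1)
\]
has activity one. Its slopes are $1,-1,1$, with breakpoints at $0$ and $1$. If $f$ has at least two breakpoints, rescale so that a shortest interval between consecutive ones is $[0,1]$. Then $f=f(0)\pm\zeta$ on $[-1,2]$, so $f=\tilde f\circ\zeta$, where $\tilde f$ has slopes $\pm1$ and two fewer breakpoints. Induction finishes the proof. This reduction is the crimp of one-dimensional paper folding~\cite{Arkin}.
\qed

\subsection{An obstruction to activity $d$}

At activity $d$, every layer maps the input space into $\Sigma_d$. We use three properties of these sets. First, $\Sigma_j$ is contractible and of dimension at most $j$, so it contains no compact polyhedron with nonzero reduced homology in degree $j$. Second, replacing real coordinates $t$ by $\rho(\pm t)$ embeds $\R^i\times\Sigma_j$ into $\Sigma_{i+j}$. Third, $\Sigma_2$ is the cone over a complete graph $\Gamma$, whose vertices are the coordinates.

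The next lemma says that a branch line cannot end at a point where the target splits off a line.

\begin{lem}\label{ends}
Let $g=(t,\bc)\colon\R^3\to\R\times\Sigma_2$ be piecewise linear, positively homogeneous and at most two-to-one. If $g$ is locally injective outside one closed ray from the origin, then it is locally injective at every nonzero point.
\end{lem}
\proof
As $g$ vanishes only at the origin, $S=\{|t|+\|\bc\|_1=1\}\subset\R^3$ is a polyhedral sphere. It is mapped into the suspension of $\Gamma$, with poles at $t=\pm1$, and the map is locally injective except possibly at one point $\bz_0$. We must show that it is locally injective there too.

Near any $\bz\in S$ the map is the cone over a loop in the link of $g(\bz)$, which is a graph. Since $g$ is locally injective on a punctured neighbourhood of $\bz$, the loop runs through whole edges and never backtracks. If $g(\bz)$ is not a pole, its link consists of two vertices, the directions up and down the meridian, joined by several edges. The loop visits the two vertices alternately, say $j$ times each, and $j\le2$. If $j=1$, then $g$ is locally injective at $\bz$, the meridian has a unique lift through $\bz$, and $\bz$ is a regular point of the height $t$. If $j=2$, then $\bz=\bz_0$ is a simple saddle of $t$. The preimages of the poles are the local maxima and minima of $t$. Counting critical points on the sphere, as in~\cite{Banchoff}, gives
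\begin{equation}\label{euler}
\#\text{maxima}+\#\text{minima}-\#\text{saddles}=2 .
\end{equation}
By local injectivity, two lifts of the same meridian can merge only at $\bz_0$. This applies also to their endpoints over the poles.

Suppose that $\bz_0$ is a saddle. Two lifts of its meridian leave it upwards, and they end in different maxima. Likewise there are two different minima. This contradicts~\eqref{euler}, so there is no saddle, and we are done unless $g(\bz_0)$ is a pole, say the upper one. In that case~\eqref{euler} leaves exactly one maximum and one minimum. Two other points with equal images would descend to different minima. Hence $g$ is injective on $S$.
\qed

\begin{thm}\label{branch}
For every $d\ge3$ there is a piecewise affine map $f\colon\R^d\to\R^d$ that has no representation of activity at most $d$, of any width and depth.
\end{thm}
\proof
Let $Z=\{\bx\colon\|\bx\|_1=1,\ x_d=0\}$, a polyhedral sphere of dimension $d-2$. It has a compact polyhedral neighbourhood $U$ that is piecewise linearly homeomorphic to $Z\times[-1,1]^2$, with $Z$ corresponding to $Z\times\{\mathbf 0\}$. The map
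\[
\omega(u,v)=\tfrac12\bigl(|u|-|v|,\ |u+v|-|u-v|\bigr)
\]
sends the eight sectors between the axes and the diagonals linearly onto consecutive quadrants. It is thus a double cover away from the origin, and it maps $[-1,1]^2$ into itself. Let $f$ act as $\mathrm{id}\times\omega$ on $U$, and extend it to a piecewise affine map on $\R^d$.

Suppose that $\mathcal M_L=f$ has activity at most $d$. Put $\ba_0=\rho(\pm\bx)$ and $\ba_L=\rho(\pm f)$. All of $\ba_0,\dots,\ba_L$ take values in $\Sigma_d$, and each $\ba_{k+1}$ is the rectification of an affine function of $\ba_k$. Since $\ba_k$ determines $f$, its restriction to $U$ is at most two-to-one, injective on $Z$, and locally injective off $Z$. Triangulate $U$ so that $Z$ is a subcomplex and all $\ba_k$ are affine on every simplex.

\textit{Transversal maps.}
Let $\eta$ be a simplex of $Z$ of dimension $d-c$, where $c\in\{2,3\}$, and let $E$ be its direction space. On the relative interior of $\eta$ the support $I$ of $\ba_k$ is constant, and so is the directional derivative $\ba_k'\colon\R^d\to\R^I\times\Sigma_{d-|I|}$. This derivative maps $E$ linearly and injectively into $\R^I$, and $\ba_k'(\bv+\bw)=\ba_k'(\bv)+\ba_k'(\bw)$ for $\bw\in E$. Dividing by $E$ and $\ba'_k(E)$ gives a positively homogeneous piecewise linear map
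\[
g_{k,\eta}\colon\R^c\to\R^i\times\Sigma_{c-i},\qquad i=|I|-\dim\eta .
\]
It is at most two-to-one. It is locally injective at the class of $\bv$ exactly when $\ba_k$ is locally injective at $\bx+\delta\bv$, for $\bx$ interior to $\eta$ and small $\delta>0$. Note that $i\ge1$ unless $\ba_k(\eta)\subseteq\Sigma_{\dim\eta}$.

Call a $(d-2)$-simplex $\eta$ of $Z$ \emph{$k$-branched} if $g_{k,\eta}$ is not injective. No simplex is $0$-branched, and all are $L$-branched.

\textit{In each layer, either all simplices are branched or none is.}
Consider the boundary modulo $2$ of the sum of the $k$-branched simplices. A $(d-3)$-simplex $\eta$ of this boundary lies in exactly one $k$-branched simplex. Away from the origin, $g_{k,\eta}$ therefore fails to be locally injective along exactly one ray. If $i\ge1$, its target embeds into $\R\times\Sigma_2$, contrary to Lemma~\ref{ends}. Hence $\ba_k$ embeds the whole boundary into $\Sigma_{d-3}$. Being a reduced cycle of degree $d-3$, the boundary must vanish. As $d\ge3$, the sphere $Z$ is connected, and the claim follows.

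\textit{One layer cannot branch all simplices at once.}
By the above there is a $k$ such that no simplex is $k$-branched and all are $(k+1)$-branched. The sphere $Z$ does not embed into $\Sigma_{d-2}$, so some $(d-2)$-simplex $\eta$ has $i\ge1$ in layer $k$. The injective map $g_{k,\eta}$ is then the cone over a simple loop in the link of $\R^2$ or of $\R\times\Sigma_1$. It thus identifies its domain with two half-planes joined along a line.

View $g_{k+1,\eta}$ as a map into $\Sigma_2$. Each of its coordinates is the rectification of a linear function of $g_{k,\eta}$. This is clear for the pairs $\rho(\pm t)$ that come from rectifiers active on $\eta$. Any other rectifier has an input that is either negative on the interior of $\eta$, and then contributes zero, or vanishes on all of $\eta$, and then passes to the quotient.

Now $g_{k+1,\eta}$ is the cone over a loop in $\Gamma$ that does not backtrack and is not simple. The loop therefore visits some vertex $u$ twice, and the set where the $u$-th coordinate is positive is disconnected. But if a continuous function is linear on each of two half-planes and nonzero on their common line, the set where it is positive is connected. So the $u$-th coordinate vanishes on the line and is positive on both open half-planes. The loop then has the form $u,v,u,w,u$ and backtracks at $v$, a contradiction.
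\qed

\subsection{Representations of activity $d+1$}

Let $f$ have $p\ge2$ pieces. For each pair of pieces choose a nonzero coordinate of their difference, and regard it as a linear form in $(\bx,1)\in\R^n$. This gives a set $H$ of at most $p^2$ linear forms. No two pieces agree at a point where all these forms are nonzero, so $f$ is affine on each region of their arrangement. Hence $\hat f(\bx,t)=tf(\bx/t)$ extends continuously to $\R^d\times[0,\infty)$ and is linear on each closed region of this half-space.

A form \emph{crosses} a set of vectors if it takes both a positive and a negative value on them. If no form in $H$ crosses the vectors $\bv_u\in\R^d\times[0,\infty)$, they all lie in any closed region that contains their sum. In that case
\begin{equation}\label{linear}
\hat f\Bigl(\sum_u\lambda_u\bv_u\Bigr)=\sum_u\lambda_u\hat f(\bv_u)\qquad\text{for all }\lambda_u\ge0 .
\end{equation}
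It is therefore enough to decompose the input into uncrossed vectors.

\paragraph{Codes:}
A \emph{code} consists of a finite abstract simplicial complex $K$ together with a vector $\bv_u\in\R^d\times[0,\infty)$ and a \emph{coefficient} $\lambda_u\colon\R^d\to[0,\infty)$ for each vertex $u$. We require $\spt\lambda(\bx)\in K$ for all $\bx$. The vertices carry at most $n$ ordered colours, and the vertices of a face have different colours. The code \emph{synthesizes} the vector $\sum_u\lambda_u(\bx)\bv_u$.

For a face $\tau$, let $X(\tau)$ be the set of forms in $H$ that cross $\{\bv_u\}_{u\in\tau}$. Given an integer $q\ge1$ and a linear order on $H$, let $F(\tau)$ consist of the first $q$ members of $X(\tau)$, or all of them if there are fewer. These choices are consistent between faces:
\begin{equation}\label{hered}
\sigma\subseteq\tau\quad\Longrightarrow\quad F(\tau)\cap X(\sigma)\subseteq F(\sigma).
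\end{equation}
A \emph{$q$-refinement} for this order is a code that synthesizes the same vector, and each of whose faces $\tau'$ satisfies $X(\tau')\subseteq X(\tau)\setminus F(\tau)$ for some $\tau\in K$.

\begin{lem}\label{orders}
For every $q\ge1$ there is a sequence of $O_d(1+\log p/\log(q+1))$ orders on $H$ such that successive $q$-refinements for these orders turn any code into one with no crossed face.
\end{lem}
\proof
We use~\cite[Theorem~2.6]{BKMS}: for a finite set $G\subset\R^n$ and $0<\eps<1$ there is a family of $(n/\eps)^{O(n)}$ subsets of $G$ such that the intersection of $G$ with any half-space lies in a member having at most $\eps|G|$ further elements. Taking complements gives approximations from inside. A set $X(\tau)$ is formed by unions and intersections from at most $2n$ half-spaces in the space of forms. Applying the theorem with $\eps/(4n)$, we find an integer $\beta=\beta(d)\ge1$ with the following property. For $G\subseteq H$ and $\eps\le1/4$ there are at most $\eps^{-\beta}$ pairs $G^-\subseteq G^+\subseteq G$ with $|G^+\setminus G^-|\le\eps|G|$ such that every possible $X(\tau)\subseteq G$ satisfies $G^-\subseteq X(\tau)\subseteq G^+$ for one of them.

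Put $\eps=1/(4\sqrt q)$, and choose the orders in blocks of $32\beta$. A block \emph{serves} $G$ if every $G^-$ with $|G^-|\ge\eps|G|$ contains one of the first $q$ elements of $G$ for some order of the block. A block of independent uniformly random orders fails to serve a nonempty $G$ with probability at most
\[
\eps^{-\beta}e^{-32\beta\eps q}=\eps^{-\beta}e^{-2\beta/\eps}\le\eps^{\beta}.
\]

We maintain a list of nonempty sets, initially $H$ alone, such that every nonempty $X(\tau)$ of the current code lies in a listed set. After a block, replace each served $G$ by its nonempty sets $G^+$ with $|G^-|<\eps|G|$. To see that the property persists, trace a face back through the block. This gives decreasing sets $X_0\supseteq X_1\supseteq\dots\supseteq X_{32\beta}$, and we may assume that $X_0$ lies in a listed set $G$. Suppose that a form in $X_{j-1}$ is among the first $q$ elements of $G$ for the $j$-th order. Then it is also among the first $q$ elements of $X_{j-1}$, and it is missing from $X_j$. So if $G$ is served, the pair enclosing $X_{32\beta}$ has $|G^-|<\eps|G|$, as required.

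The sets replacing $G$ have at most $2\eps|G|\le\sqrt\eps\,|G|$ elements. Let $\Psi$ be the sum of $|G|^{4\beta}$ over the list. After a random block its expected value is at most
\[
(\eps^{\beta}+\eps^{-\beta}\eps^{2\beta})\Psi\le\sqrt\eps\,\Psi .
\]
Fix a block that does at least this well, and repeat. After more than $8\beta\log|H|/\log(1/\eps)$ blocks we have $\Psi<1$, so the list is empty.
\qed

\medskip
We next compute refinements by rectifiers. While building a network, call a function of $\bx$ \emph{available} if it is an affine function of the outputs of the latest layer. A nonnegative available function can be carried through the next layer by a rectifier that is active only where the function is nonzero. A family of functions is \emph{$s$-sparse} if at most $s$ of them are nonzero at each input.

Computing a minimum normally takes an auxiliary active rectifier. The following operation arranges that the same auxiliary rectifier serves all inputs, so that it can be replaced by a bias.

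\begin{lem}\label{merge}
Let $(\lambda_u)$ be an $s$-sparse family of nonnegative available functions, and let $A$ and $B$ be disjoint index sets of $1$-sparse subfamilies. Given $\pi\colon B\to A$ and constants $c_b>0$, put
\[
\mu_b=\min\{c_b\lambda_b,\lambda_{\pi(b)}\},\qquad
\lambda_b'=\lambda_b-\mu_b/c_b,\qquad
\lambda_a'=\lambda_a-\sum_{b\in\pi^{-1}(a)}\mu_b
\]
for $a\in A$ and $b\in B$, and $\lambda'_u=\lambda_u$ otherwise. Then the \emph{merged} family $(\mu,\lambda')$ is nonnegative and $s$-sparse, and two layers of activity at most $s+1$ make it available. If $\sum_{a\in A}\lambda_a$ is an affine function of the $\lambda_u$ with $u\notin A$, activity $s$ suffices.
\end{lem}
\proof
At most one $\mu_b$ is positive. If it is, then $\lambda_b$ and $\lambda_{\pi(b)}$ are positive and one of $\lambda_b',\lambda'_{\pi(b)}$ is zero. This gives the sparsity. The first layer carries the $\lambda_u$ with $u\notin A$ and computes
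\[
\lambda_a'=\rho\Bigl(\lambda_a-\sum_{b\in\pi^{-1}(a)}c_b\lambda_b\Bigr).
\]
One further rectifier carries $\sum_a\lambda_a$; under the additional hypothesis it is not needed. Now $D=\sum_a\lambda_a-\sum_a\lambda_a'=\sum_b\mu_b$ is available. The second layer carries the $\lambda'_u$ with $u\notin B$ and computes
\[
\mu_b=\rho\Bigl(D-\sum_{b'\in B\setminus\{b\}}c_{b'}\lambda_{b'}\Bigr),\qquad
\lambda_b'=\rho(\lambda_b-D/c_b).
\]
These identities hold if $\lambda_b>0$, since then $D=\mu_b$ and the sum is zero. If $\lambda_b=0$, the sum is at least $D$ and all sides vanish.
\qed

\medskip
Call the vertex of highest colour in a face its \emph{top}. A code is \emph{light} if each vertex is the top of at most $n^n$ faces.

\begin{prop}\label{derived}
Suppose that the coefficients of a light code, together with some further nonnegative functions, are available and $s$-sparse. For any order on $H$ there is a light $1$-refinement for which the same holds after $O_d(1)$ layers of activity at most $s+1$. If the coefficients sum to one, so do the new ones, and activity $s$ suffices.
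\end{prop}
\proof
For each nonempty face $\sigma$ choose positive numbers $c_{\sigma,u}$, $u\in\sigma$, with sum one, and put $\bv_\sigma=\sum_uc_{\sigma,u}\bv_u$. If $F(\sigma)=\{h\}$, choose them so that $h(\bv_\sigma)=0$. The new vertices are the nonempty faces, coloured by cardinality, and the new faces are the chains. At most $n^n$ chains have a given largest member, so the new complex is light.

Consider a chain with largest member $\tau$. Any form crossing it lies in $X(\tau)$. Let $F(\tau)=\{h\}$. By~\eqref{hered}, the members $\sigma$ crossed by $h$ have $h(\bv_\sigma)=0$. The others lie in the largest one among them, on whose vertices $h$ does not change sign. So $h$ does not cross the chain.

The new coefficients are obtained by peeling. Start with the residual $\br=\lambda$ and run through the faces by decreasing cardinality. At $\sigma$, set $\lambda'_\sigma=\min_{u\in\sigma}r_u/c_{\sigma,u}$ and subtract $\lambda'_\sigma\sum_uc_{\sigma,u}\be_u$ from $\br$. By induction $|\spt\br|\le|\sigma|$ before this step. Hence $\lambda'_\sigma>0$ exactly when $\sigma=\spt\br$, and then the support shrinks. Thus $\spt\lambda'$ is a chain. Peeling preserves the synthesized vector and the sum of the coefficients, and it does not increase the number of nonzero entries.

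To implement it, split the faces into at most $2^nn^n$ classes, each consisting of faces with the same colours and different tops. This is possible because the code is light. We treat the classes by decreasing cardinality of their faces, and the faces of one class simultaneously. List each of them as $\sigma=\{u_1,\dots,u_j\}$ by decreasing colour, and put
\[
\mu^i_\sigma=\min_{l\le i}\frac{r_{u_l}}{c_{\sigma,u_l}},\qquad
\br^i=\br-\sum_\sigma\mu^i_\sigma\sum_{l\le i}c_{\sigma,u_l}\be_{u_l}.
\]
As the tops are different and have one colour, $(\mu^i_\sigma)_\sigma$ is $1$-sparse. So $(\mu^i,\br^i)$ is nonnegative and has no more nonzero entries than $\br$. For $i=1$ it is a linear function of $\br$, and for $i=j$ it is the result of peeling the class.

To pass from $i$ to $i+1$, apply Lemma~\ref{merge} to the family made of $\mu^i$, $\br^i$, the finished coefficients and the further functions. Let $B$ index the $\mu^i_\sigma$, let $A$ index the entries of $\br^i$ having the colour of $u_{i+1}$, and take $\pi(\sigma)=u_{i+1}$ with constant $c_{\sigma,u_{i+1}}$. On $A$ the vectors $\br^i$ and $\br$ agree, so the merge produces $c_{\sigma,u_{i+1}}\mu_\sigma^{i+1}$. The input of a merge is a linear function of its output. Hence $\br$, and with it $(\mu^{i+1},\br^{i+1})$, is available.

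Finally, if $\sum_u\lambda_u=1$, then at every stage
\[
\sum_ur^i_u+\sum_\sigma\mu_\sigma^i\sum_{l\le i}c_{\sigma,u_l}+\sum_{\sigma\text{ finished}}\lambda'_\sigma=1 .
\]
This is the additional hypothesis of Lemma~\ref{merge}.
\qed

\medskip
Coefficients that sum to one can describe only a bounded set. We therefore first treat the directions at infinity, where one dimension fewer leaves room for the auxiliary rectifier.

\begin{thm}\label{upper}
Every piecewise affine map $f\colon\R^d\to\R^m$ with $p$ pieces has a representation of activity at most $d+1$ with $L\le C_d(1+\log p)$ layers, in which every input satisfies
\[
|\spt\theta_1|\le d\qquad\text{and}\qquad|\spt\theta_{L-1}|\le\min\{m,d+1\}.
\]
In particular, all its atomic decompositions have at most $d\min\{m,d+1\}$ atoms.
\end{thm}
\proof
The first layer is $\rho(\pm\bx)$. If $f$ is affine, it is now available, so let $p\geq2$. The outputs of the first layer are the $d$-sparse coefficients of a light code for $(\bx,0)$, in which the vectors $(\pm\be_i,0)$ have colour $i$. Apply Proposition~\ref{derived} with $s=d$ for the orders that Lemma~\ref{orders} gives for $q=1$, and then once more. This has activity at most $d+1$.

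The vertices of the resulting complex $K$ are the nonempty faces of a complex with no crossed face, and their colours are $1,\dots,d$. No face of $K$ is crossed. Moreover, if $u$ and $u'$ lie in a face of $K$ and $u'$ has the higher colour, then for all $h\in H$
\begin{equation}\label{mono}
h(\bv_u)\ne0\quad\Longrightarrow\quad h(\bv_u)h(\bv_{u'})>0 .
\end{equation}

Choose $R$ so large that $h(\be_n+R\bv_u)$ has the sign of $h(\bv_u)$ whenever the latter is nonzero. Add the constant function $\mu_o=1$ to the coefficients. For the colours $d,d-1,\dots,1$ in turn, merge $A=\{o\}$ with the set $B$ of vertices of that colour, using $c_b=1/R$. Keep the name $\mu_o$ for what remains of the constant, and write $\mu_u$ for the new functions and $\nu_u=\lambda_u-R\mu_u$ for the remainders. The family stays $(d+1)$-sparse and $\mu_o+\sum_u\mu_u=1$ holds throughout, so the activity is at most $d+1$. We obtain
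\[
(\bx,1)=\bz+\sum_u\nu_u\bv_u,\qquad \bz=\mu_o\be_n+\sum_u\mu_u(\be_n+R\bv_u).
\]

We claim that no $h\in H$ crosses the set consisting of $\bz$ and the $\bv_u$ with $\nu_u>0$. This is clear if $h$ vanishes on these $\bv_u$. Otherwise suppose, by symmetry, that $h(\bv_u)>0$ for one of them. Then $h\ge0$ on the others. Since $\nu_u>0$, the merge at the colour of $u$ exhausted $\mu_o$. So $\mu_{u'}>0$ only if $u'=u$ or $u'$ has a higher colour. By~\eqref{mono} and the choice of $R$ we get $h(\bz)>0$, which proves the claim. Now~\eqref{linear} gives
\[
f(\bx)=\hat f(\bz)+\sum_u\nu_u\hat f(\bv_u).
\]

The functions $\mu_o,\mu_u$ sum to one. They are the coefficients of a code for $\bz$ on the cone over $K$, whose apex $o$ gets colour $0$. This code is light because $2d^d\le n^n$. Apply Proposition~\ref{derived} again for the orders of Lemma~\ref{orders}, now with $s=d+1$ and with the $\nu_u$ as further functions. The activity stays at most $d+1$. By~\eqref{linear}, $\hat f(\bz)$ is a linear function of the final coefficients, so $f$ is available after $O_d(1+\log p)$ layers in all. If $m\le d$, append the layer $\rho(\pm f)$ before reading off $f$.
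\qed

\medskip
By Example~\ref{easy}, no smaller bound on $|\spt\theta_1||\spt\theta_{L-1}|$ can be achieved for all maps. By Example~\ref{easy} and Theorem~\ref{branch}, the activity $d+1$ is optimal if $m>d$ or $m=d\ge3$.

\subsection{Depth and activity}

The usual bounds on the number of pieces depend on the widths~\cite{Montufar,Raghu}. A bound of the same shape holds with the activity in their place.

\begin{prop}\label{count}
An $L$-layer representation on $\R^d$ of activity at most $s$ has at most $2^d\bigl(2n(s+1)\bigr)^{d(L-1)}$ pieces.
\end{prop}
\proof
Replace each bias $\bb_k$ by $t\bb_k$, so that the network acts on $(\bx,t)\in\R^d\times[0,\infty)$. The activity bound holds for $t>0$ by scaling, and for $t=0$ by continuity. Cover the half-space by $2^d$ orthants.

Suppose that the inputs of some layer of rectifiers are linear on an $n$-dimensional simplicial cone. A rectifier that is active somewhere on the cone is active at one of its $n$ generators, so there are at most $ns$ of them. Their hyperplanes and the $n$ facets divide the cone into cells on which the outputs of the layer are linear. Barycentric subdivision yields one simplicial cone for each complete flag of faces of these cells. A flag is determined by a list of $d$ hyperplanes that cut out its successive spans, together with $d$ choices of a side. There are thus at most $(2n(s+1))^d$ new cones. Repeat this for all $L-1$ layers of rectifiers.
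\qed

\medskip
To match this bound for large $s$, we remove many forms in a bounded number of layers.

\begin{prop}\label{wide}
Suppose that the coefficients of a code are available. For every $q\ge1$ and every order on $H$, the coefficients of a $q$-refinement become available after $O_d(1)$ layers of activity $O_d(q^{2n})$.
\end{prop}
\proof
For a vector $\br\ge\mathbf 0$ with $\spt\br\in K$, put $h^\pm(\br)=\sum_ur_u\rho(\pm h(\bv_u))$, taking each sign separately, and $h(\br)=h^+(\br)-h^-(\br)$. A \emph{cell} consists of all $\br$ with a given nonempty support $\tau$ and given signs, in $\{-,0,+\}$, of the $h(\br)$ for $h\in F(\tau)$. A cell $P$ is a relatively open polyhedral cone. By~\eqref{hered}, every $h\in F(\tau)$ has constant sign on every cell with support inside $\tau$. Hence $\overline P\setminus P$ consists of the origin and of cells of smaller dimension.

Choose $\bw_P\in P$ and put $\bv_P=\sum_u(\bw_P)_u\bv_u$. The new vertices are the cells, coloured by dimension, and the new faces are the chains under inclusion of closures. A chain with largest member $P$ lies in $\overline P$, so only forms in $X(\tau)\setminus F(\tau)$ can cross it.

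Let $\mathcal L_P$ consist of the coordinates $r_u$, $u\in\tau$, and of those forms $\pm h$, $h\in F(\tau)$, that are positive on $P$, all scaled to equal one at $\bw_P$. Start with $\br=\lambda$ and peel for $j=n,\dots,1$. For each cell $P$ of dimension $j$ put
\[
\lambda'_P=\min_{\ell\in\mathcal L_P}\ell(\br)\ \text{ if }\br\in P,\qquad\lambda'_P=0\ \text{ otherwise},
\]
and subtract $\sum_P\lambda'_P\bw_P$ from $\br$. This moves a point of $P$ into $\overline P\setminus P$. So before step $j$ the residual is zero or lies in a cell of dimension at most $j$, and in the end we have a $q$-refinement. It remains to implement one step.

For $g,a\ge0$ we have $\min\{g,a\}=g-\rho(g-a)$. A minimum of $O_d(1)$ nonnegative available functions therefore takes $O_d(1)$ layers and rectifiers, all inactive wherever the first function, its \emph{gate}, is zero. Below, $\br$, the finished coefficients and the functions $g_\sigma$ and $m_h$ are carried along, and $\kappa,\kappa',\kappa''$ are sufficiently large constants.

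(a) \textit{Gates for the faces.} For each nonempty set $I$ of colours, compute the minimum $m_I$ over $i\in I$ of the sum of the entries of $\br$ of colour $i$. If a face $\sigma$ has the colours $I$, then
\[
g_\sigma:=\min_{u\in\sigma}r_u=\rho\Bigl(m_I-\sum_{u\notin\sigma\text{ with colour in }I}r_u\Bigr),
\]
since each colour has at most one nonzero entry. At most $2^n$ of the $g_\sigma$ are positive.

(b) \textit{Rectified forms.} For $h\in H$ compute
\[
m_h=\min\Bigl\{\kappa\sum_{\sigma\colon h\in F(\sigma)}g_\sigma,\ h^+(\br),\ h^-(\br)\Bigr\}.
\]
At most $2^nq$ of these gates are positive. If $\spt\br\subseteq\tau$ and $h\in F(\tau)$, then $m_h=\min\{h^+,h^-\}$. Indeed, if both are positive, let $u$ and $u'$ maximize the entries of $\br$ among the vertices where $h$ is positive and negative, respectively. Then $\min\{h^+,h^-\}\le\kappa g_{\{u,u'\}}$, and $h\in F(\{u,u'\})$ by~\eqref{hered}. Using $h^\pm-m_h$, we obtain for each $\ell\in\mathcal L_P$ a nonnegative available function $\tilde\ell$ that equals $\rho(\ell(\br))$ whenever $\spt\br\subseteq\tau$.

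(c) \textit{Short minima.} As in~\cite{WangSun}, linear dependence shortens a long minimum. Let $z_\ell$ be the indicator function of $\{\ell>1\}$ in $\R^\tau$. Any $n+1$ forms satisfy a nontrivial relation $\sum c_\ell\ell=0$ with $\sum c_\ell\ge0$. So it cannot happen that $\ell>1$ for exactly those with $c_\ell>0$. Some product of $n+1$ factors $z_\ell$ or $1-z_\ell$ thus vanishes identically, which reduces the product of these $z_\ell$ to products of fewer factors. Repeating this gives
\[
\prod_{\ell\in\mathcal L_P}z_\ell=\sum_{J\subseteq\mathcal L_P,\ 1\le|J|\le n}\gamma_J\prod_{\ell\in J}z_\ell ,
\]
with no constant term, as evaluation at the origin shows. Compute
\[
\Phi_P=\sum_J\gamma_J\min\bigl\{\kappa'g_\tau,\ \min_{\ell\in J}\tilde\ell\,\bigr\}.
\]
Evaluate the identity at $\br/t$ and integrate over $0<t<\kappa'g_\tau$. Since $\kappa'g_\tau\geq\min_{\ell\in\mathcal L_P}\ell(\br)$, we find that $\Phi_P=\rho(\min_{\ell\in\mathcal L_P}\ell(\br))$ whenever $\spt\br\subseteq\tau$. Each face supports $O_d(q^n)$ cells, and each cell needs $O_d(q^n)$ sets $J$. So $O_d(q^{2n})$ of these gates are positive.

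(d) \textit{Selecting the cell.} We claim that at step $j$
\[
\lambda'_P=\rho\Bigl(\Phi_P-\kappa''\sum_{u\notin\tau}r_u\Bigr).
\]
This holds on $P$ and at the origin. Let $Q\ne P$ be a cell of dimension at most $j$, so that $\overline Q$ misses $P$. Suppose that $\br\in\overline Q$ has support inside $\tau$ and $\Phi_P(\br)>0$. Then all forms in $\mathcal L_P$ are positive at $\br$, so $P$ lies in the closure of the cell of $\br$. Comparing dimensions gives $\br\in P$, a contradiction. Thus on $\overline Q$ the function $\Phi_P$ vanishes wherever $\sum_{u\notin\tau}r_u$ does. Divide $\overline Q$ into finitely many cones on which $\Phi_P$ is linear. For large $\kappa''$ the argument of $\rho$ is nonpositive on all their generators, hence on $\overline Q$.
\qed

\begin{thm}\label{depth}
Let $f\colon\R^d\to\R^m$ be piecewise affine with $p\ge2$ pieces, and let $s\ge d+1$. The least number $L_s(f)$ of layers in a representation of $f$ of activity at most $s$ satisfies
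\[
1+\frac{\log p}{5d\log s}\ \le\ L_s(f)\ \le\ C_d\Bigl(1+\frac{\log p}{\log s}\Bigr).
\]
\end{thm}
\proof
Since $L\ge2$ and $s\ge n\ge2$, Proposition~\ref{count} gives $p\le(4s(s+1))^{d(L-1)}\le s^{5d(L-1)}$. This is the lower bound.

Let $C'_dq^{2n}$ bound the activity in Proposition~\ref{wide}. If $s<C_d'$, the upper bound follows from Theorem~\ref{upper}. Otherwise let $q=\lfloor(s/C'_d)^{1/(2n)}\rfloor$, so that $\log s=O_d(\log(q+1))$. Start with the code for $(\bx,1)$ whose coefficients are $\rho(\pm\bx)$ and the constant $1$. Apply Proposition~\ref{wide} for the orders of Lemma~\ref{orders}, and read off $f$ by~\eqref{linear}.
\qed

\medskip
The proof of Proposition~\ref{count} also bounds the number of rectifiers that are ever active. After the others are deleted, the networks of Theorem~\ref{upper} have size polynomial in $p$ for fixed $d$. The same holds for the number $\prod_k|\spt\theta_k|$ of active paths that enters the Lipschitz estimate of~\cite{HH}. We have not controlled the size of the weights, so we claim no improvement of that estimate as a whole.

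Some cases of the threshold remain open. The least activity that represents all piecewise affine maps $\R^d\to\R^m$ is $d+1$ if $m>d$ or $m=d\ge3$, and it is $d$ if $m=d=1$. For $m<d$, which includes scalar functions of several variables, and for $m=d=2$, we have shown only that it is $d$ or $d+1$.

\end{document}
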